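# Post-Selection-Free Reproduction of Typical Quantum Trajectories at Square-Root Cost in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum automated learning (QAL) and monitored quantum dynamics both define a state by conditioning on $T$ successive outcomes. The probability $Z$ of these outcomes is usually exponentially small in $T$, and amplitude amplification lowers the cost only to $Z^{-1/2}$. We remove this dependence on $Z$, given controlled access to the individual steps and their inverses. Each query costs at most one pass through the circuit.

For every monitored system with $n$ memory qubits and binary outcomes, the state conditioned on a Born-typical record can be prepared to constant accuracy with $O(T2^{n/2})$ queries per copy. A one-time calibration uses $\widetilde O(T^22^{n/2})$ queries. The cost per copy is optimal in the black-box model up to a factor $O(n)$.

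The running time becomes polynomial in the circuit size for one-dimensional random brickwork circuits with logarithmically many qubits per site, provided that unequal constant fractions of the two sites are measured after each gate. This family contains states with extensive entanglement. For QAL with independent examples, a small learning rate and a maximally mixed start, the method removes the exponential dependence on the residual training loss.

## 1 Introduction

In quantum automated learning, a model state passes through a sequence of contractions chosen by the training data [1]. Each contraction succeeds only when a flag takes a prescribed value. The same structure occurs in monitored many-body dynamics, where studying one trajectory requires several copies of the state belonging to one measurement record [2].

Wang and Liu compile a whole QAL path into a unitary and apply fixed-point amplitude amplification (FPAA) [3, 4]. H.-Y. Wang uses the same method for monitored circuits [5]. If $p_t$ is the conditional probability of step $t$, the number of passes through the path is of order

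$$
Z^{-1/2}=\prod_{t=1}^{T}p_t^{-1/2}. \tag{1}
$$

This is exponential in the length of a noisy record. For QAL it is exponential in the product of the training time and the best attainable loss. Wang and Liu also consider the much smaller cost $\sum_t p_t^{-1/2}$, but only under the assumption that intermediate states can be restored after a failure.

This paper obtains an additive cost without that assumption. We place the intermediate states in superposition on a clock register and rescale each by its own norm. The resulting history state spans the kernel of a block-bidiagonal operator, and we filter onto that kernel. Step $t$ then contributes $p_t^{-1/2}$ divided by the overlap between the forward-evolved and backward-evolved states at that time.

A supermartingale controls these overlaps for typical records of any monitored system. It gives a cost of $2^{n/2}\operatorname{poly}(n,T)$ with no assumption of locality, randomness or low entanglement. This is quadratically smaller than the dimension dependence of state-vector simulation, and a lower bound shows that the exponent is optimal for black-box steps. For random circuits the overlaps are controlled by a sum over cuts, which is polynomial for a family with constant measurement density.

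Other approaches to post-selection use classical simulation [6], space-time duality [7], or exponential clustering of the state [8]. The last method runs in polynomial time but does not cover the volume-law regime. Variable-time amplification [9] still costs at least $Z^{-1/2}$. The Python's lunch proposal [10, 11] relates the cost of post-selection to bulges in a tensor network, and our cut bound has a similar form while allowing many cuts of equal size.

The linear-algebra tools are known. History states appear in quantum differential-equation solvers [12] and in algorithms for well-conditioned matrix products [13]. Kernel filtering is used in [14, 15]. Bounding a filter by a dual vector is the effective-spectral-gap method [16, 17]. Li combines that method with a rescaling of the unknowns for general linear systems [18]; see also [19]. The contribution here is a scaling adapted to post-selected paths, and proofs that it gives small cost for typical records, random circuits and QAL.

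Section 3 states the guarantees. Section 4 converts queries into gates and describes the limits of the results. The appendices contain the proofs.

## 2 Path model and execution protocols

One register holds the system, its flags and any purifying qubits.

**Definition 1 (Post-selected path).** A path consists of unitaries $U_1,\dots,U_T$ on $w$ qubits and projectors $\Pi_0,\dots,\Pi_T$. Each projector fixes a specified set of qubits to zero, and $\Pi_0=|0^w\rangle\langle0^w|$. Let $\mathcal H_t$ be the range of $\Pi_t$, and put

$$
K_t=\Pi_tU_t\Pi_{t-1},\qquad K_{t:s}=K_t\cdots K_{s+1},\qquad K_{t:t}=\Pi_t .
$$

The path states and survival probabilities are

$$
v_t=K_{t:0}|0^w\rangle,\quad P_t=\|v_t\|^2,\quad \psi_t=v_t/\sqrt{P_t},\quad p_t=P_t/P_{t-1},\quad Z=P_T>0 .
$$

The preparation of the initial state is part of $U_1$. A recorded outcome other than zero is handled by a known bit flip. The QAL update $\mathbb I-\eta H_t$, for a loss projector $H_t$, has an exact one-flag dilation [1, 3] and so fits this definition.

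A *query* is one controlled application of

$$
\mathrm{SEL}=\sum_t|t\rangle\langle t|\otimes U_t
$$

or of its inverse. Other gates are counted in Section 4. To *prepare a state with error* $\epsilon$ means that the unconditional output is within trace distance $\epsilon$ of it. Throughout, $0<\epsilon,\delta,\zeta\le1/2$. The notation $\widetilde O$ hides factors polynomial in $n$ and $\log(T/\epsilon\delta\zeta)$.

We compare with two protocols. Global restart uses $\sum_tP_{t-1}/Z$ steps on average. Complete-path FPAA uses order $T/\sqrt Z$ steps.

## 3 Execution guarantees

### 3.1 Additive cost of one path

Let $\phi_t$ be the unit vector proportional to $K_{T:t}^\dagger\psi_T$. It is the final state evolved backward to time $t$. Define

$$
c_t=\frac{1}{\sqrt{p_t}\,|\langle\phi_t|\psi_t\rangle|}
=\frac{\|K_{T:t}^\dagger v_T\|\,\|v_{t-1}\|}{Z}. \tag{2}
$$

**Theorem 2 (Additive execution).** Suppose that every $P_t$ and $c_t$ is known within a factor of two. Then $\psi_T$ can be prepared with error $\epsilon$ using

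$$
O\Big(\epsilon^{-2}\log(1/\epsilon)\sum_{t=1}^Tc_t\Big)
$$

queries.

Since $c_t\le\sqrt{P_{t-1}/Z}$, the sum is at most both $T/\sqrt Z$ and $\sum_tP_{t-1}/Z$. It can be exponentially smaller than either, because the overlap in Eq. (2) involves only normalized states. The proof is in Appendix A.2.

### 3.2 Execution with unknown survival probabilities

A stronger stability condition lets the algorithm learn the $P_t$ itself and improves the dependence on the error. Set

$$
\Lambda_t=\sum_{s=1}^{t}\frac{\|K_{t:s}\|^2P_{s-1}}{P_t}. \tag{3}
$$

Apart from a factor $1/p_s$, each term compares the best possible survival over steps $s+1,\dots,t$ with the survival of the actual state.

**Theorem 3 (Self-calibrating execution).** Suppose that a bound $B\ge\max_t\Lambda_t$ is known.

(a) With probability at least $1-\delta$, all $P_t$ can be found within a factor of two using $O(T^{3/2}B^{1/2}\log^2(TB/\delta))$ queries.

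(b) Given these estimates, any $\psi_t$ can be prepared with error $\epsilon$ using $O(\sqrt{TB}\,\log^2(1/\epsilon))$ queries.

Each $P_t$ is compared directly with $P_0=1$ inside one history state, so estimation errors do not accumulate. Appendix A.3 gives the proof.

### 3.3 Typical records of any monitored system

A *monitored system* has $n$ memory qubits. At each step, a unitary acts on the memory, a flag in state $|0\rangle$, and possibly some fresh environment qubits that are never touched again. The flag is then measured and reset. The unitary may depend on earlier outcomes.

A record $y\in\{0,1\}^T$ defines a path. Its Born probability is $Z$, and $\psi_T$ purifies the conditional state of the memory. Mixed initial states, noise, weak measurements and feedback are all included.

**Theorem 4 (Typical trajectories).** For every monitored system, a record drawn by the Born rule satisfies

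$$
\max_{t\le T}\Lambda_t\le 2^{n+1}T/\zeta
$$

with probability at least $1-\zeta$. For such a record, calibration takes $\widetilde O(T^22^{n/2}\zeta^{-1/2})$ queries. Each copy of the conditional state, with error $\epsilon$, then takes

$$
O\big(T\,2^{n/2}\,\zeta^{-1/2}\log^2(1/\epsilon)\big)
$$

queries.

The reason is a bound on likelihood ratios. Replacing the memory by the maximally mixed state is unlikely to make the remaining record much more probable. No other state can exceed the maximally mixed state's likelihood by more than a factor $2^n$.

**Theorem 5 (Lower bound).** For $n\ge2$ and $T\ge2n$, there is a family of monitored systems with $n$ memory qubits and no environment in which every record has probability $2^{-T}$, and for which the following holds. Any algorithm that, given the record, reproduces $\psi_T$ with Born-averaged error at most $1/3$ on every member makes $\Omega(T2^{n/2}/n)$ queries.

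Both theorems are proved in Appendix B. Classical inference is a special case of the first.

**Corollary 6 (Hidden Markov models).** Consider a hidden Markov model with $2^n$ states and binary observations. Suppose that its initial state and each step are generated from uniform random bits by Boolean circuits of size $G$. With probability at least $1-\zeta$ over $T$ observations drawn from the model, a quantum algorithm samples the posterior distribution of the whole hidden path, within total variation $\epsilon$, in time

$$
2^{n/2}\zeta^{-1/2}\operatorname{poly}\big(n,T,G,\log(1/\epsilon\zeta)\big).
$$

The forward–backward algorithm processes all $2^n$ states at each step. The earlier quantum methods of [20, 21] amplify over complete paths and are in general exponential in $T$.

### 3.4 Polynomial time at constant measurement density

Consider a circuit that starts in $|0^n\rangle$ and applies independent Haar-random gates $1,\dots,T$ to specified sets of qubits. Exact unitary 2-designs also suffice. After gate $t$, a specified set of $m_t\le m$ of its qubits is measured in the computational basis.

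Each qubit that a gate leaves unmeasured defines an *edge*. The edge leads to the next gate acting on that qubit, or to the outside if there is none. For a set $X$ of gates, let $\partial X$ count the edges with exactly one end in $X$. With $[t]=\{1,\dots,t\}$, define

$$
\xi=\sum_{X\ne\emptyset}2^{-\partial X},\qquad
\Xi=\max_{1\le t\le T}\sum_{X\supseteq[t]}2^{\partial[t]-\partial X}. \tag{4}
$$

**Theorem 7 (Cut bound).** For every fixed record, with probability at least $1-\zeta-4\xi$ over the gates, the conditional state can be prepared with error $\epsilon$ using

$$
O\big(T\,2^{m/2}\,\Xi^{1/2}\,\zeta^{-1}\epsilon^{-2}\log(1/\epsilon)\big)
$$

queries. No calibration is needed. For a record drawn by the Born rule, the same holds with probability at least $1-\zeta-4\xi-\sqrt\xi$.

The gates may be listed in any order compatible with the circuit. For a brickwork circuit it pays to list them along light rays.

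Take $L$ sites of $b$ qubits each, with open boundaries. In layer $\ell=1,\dots,R$, apply a Haar-random gate to sites $(i,i+1)$ for every $i\equiv\ell\pmod2$. After each gate, measure $m_{\rm L}$ specified qubits of its left site and $m_{\rm R}$ of its right site. Let $T$ be the total number of gates.

**Theorem 8 (Brickwork circuits).** Suppose that

$$
|m_{\rm L}-m_{\rm R}|\ge\log_2(32T/\zeta^2). \tag{5}
$$

(a) With probability at least $1-\zeta$ over the gates and the Born record, the conditional state can be prepared with error $\epsilon$ using $O(T2^{3b/2}\zeta^{-1}\epsilon^{-2}\log(1/\epsilon))$ queries.

(b) Let $R\ge L$ and $k=b-\max(m_{\rm L},m_{\rm R})$. With probability at least $1-2\zeta$, the second Rényi entropy of the left half of this pure state is at least $k(L/4-2)-\log_2(8/\zeta)$ bits.

Fix two different measured fractions below one, such as $1/4$ and $1/2$. Then Eq. (5) can be met with $b=O(\log(T/\zeta))$, and the preparation uses $\operatorname{poly}(T,1/\zeta,1/\epsilon)$ elementary gates at any depth. The record has probability $2^{-\Theta(bT)}$, so FPAA is exponential in the space-time volume. By part (b), the states at depth $R\ge L$ have extensive entanglement when $L$ is large. The proofs are in Appendix C.

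### 3.5 QAL with residual loss

Let $H_1,\dots,H_T$ be independent, identically distributed loss projectors on $n$ qubits. Let $\bar H$ be their mean and $g$ its least eigenvalue. Start from the maximally mixed state and apply the filters $\mathbb I-\eta H_t$. Write $\rho_t$ for the normalized model after $t$ steps, and put $\beta=\eta T$ and $\Gamma=\eta^2T$.

Let $a$ be a known lower bound on the fraction of eigenvalues of $\bar H$ in $[g,g+1/\beta]$. The value $a=2^{-n}$ is valid for every dataset.

**Theorem 9 (QAL paths).** Suppose that $T\ge4$ and $\Gamma\ln(2^{n+1}T^2/\zeta)\le2^{-17}$. With probability at least $1-2\zeta$ over the path,

$$
\max_t\Lambda_t\le\frac{2^{16}T}{a},\qquad Z\le4e^{-2\beta g},\qquad
\frac1T\sum_{t=0}^{T-1}\operatorname{Tr}(\bar H\rho_t)\le g+O\!\left(\frac{\log(2/a)}{\beta}\right). \tag{6}
$$

After a calibration with $\widetilde O(T^2a^{-1/2})$ queries, any $\rho_t$ can be prepared with error $\epsilon$ using $O(Ta^{-1/2}\log^2(1/\epsilon))$ queries.

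On the same path, FPAA needs order $e^{\beta g}$ or more passes. This factor, which appears whenever the data cannot be fitted exactly, is absent here, and $g$ need not be known. Ground-state algorithms can prepare other low-loss states [22]. Theorem 9 reproduces the model defined by the QAL rule on the chosen path. Its proof is in Appendix D.

## 4 Resource analysis

A query can always be implemented by running each $U_t$ once, controlled on the clock. If every step uses the same unitary and only the recorded outcome varies, one call to that unitary suffices. The remaining work is $O(Tw)$ one- and two-qubit gates per query, up to logarithmic factors in $T$ and the query count. The number of extra qubits is logarithmic in the same quantities. In particular, a single flag qubit serves the whole path.

The table compares costs for a typical record, with constant $\epsilon$, $\delta$ and $\zeta$.

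| Method | Cost of one copy |
|---|---|
| Global restart | at least $1/Z$ steps |
| Complete-path FPAA | order $T/\sqrt Z$ steps |
| State-vector simulation and synthesis | at least $2^n$ time and classical memory |
| Theorem 4, first copy | $\widetilde O(T^22^{n/2})$ queries |
| Theorem 4, later copies | $O(T2^{n/2})$ queries |

Since a query may cost $T$ steps, the general gain over FPAA sets in when $Z\ll2^{-n}/\operatorname{poly}(n,T)$. In Theorem 8, each gate has a circuit of size $O(16^b)$, which is polynomial for logarithmic $b$.

The algorithms assume noiseless coherent execution of a dilation of each step, including its environment. They do not act on a single supplied copy of an unknown state, so they are consistent with the impossibility results in [5, 8].

Typicality cannot be dropped from Theorem 4. Let the first step prepare $\sqrt{1-\theta^2}|0\rangle\pm\theta|1\rangle$, where $\theta/\sqrt{1-\theta^2}=2^{1-T}$. Let each later step apply $\operatorname{diag}(1/2,1)$. The two outputs are orthogonal and $Z=2\theta^2$, while the two query operators differ by $O(\theta)$ in norm. This one-qubit path therefore needs $\Omega(Z^{-1/2})$ queries.

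Theorem 8 needs both logarithmic site size and unequal measurement counts. With equal counts, exponentially many time slices have the same cut size, and Eq. (4) gives no polynomial bound. We do not prove polynomial time for that case or for two-qubit gates.

## 5 Conclusion

With access to individual steps, the survival probability does not determine the cost of a post-selected path. The cost is bounded by a sum of inverse overlaps between forward and backward states, weighted by the single-step amplitudes.

Typical trajectories of every monitored system can therefore be reproduced at square-root cost in the memory dimension, and this exponent is optimal for black-box steps. Random brickwork circuits with logarithmic site size and unequal measurement fractions admit polynomial-time reproduction. Small-rate QAL paths from a maximally mixed start can be executed without an exponential penalty for residual loss.

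## Appendix A. History-State Filtering

### A.1 The kernel and its filter

Choose positive numbers $r_0=1,r_1,\dots,r_T$, and put $q_t=\min(r_{t-1},r_t)$. Define $A:\bigoplus_{t=0}^T\mathcal H_t\to\bigoplus_{t=1}^T\mathcal H_t$ by

$$
(Ax)_t=q_t\left(\frac{x_t}{r_t}-K_t\frac{x_{t-1}}{r_{t-1}}\right). \tag{A1}
$$

Since $\mathcal H_0$ is one-dimensional, the kernel of $A$ is spanned by

$$
h=\sum_{t=0}^Tr_t|t\rangle v_t .
$$

Write $e_t=|t\rangle\psi_t$. The state $e_0$ is a known basis state.

**Lemma 10 (Filter).** For every odd $d$, there is a heralded operation using $O(d)$ queries whose success branch applies a Hermitian contraction $F$. It satisfies $Fh=h$. On a right singular vector of $A$ with singular value $\sigma>0$, it acts as a scalar of modulus at most $2/(d\sigma)$. In particular, $\|FA^\dagger\|\le2/d$.

*Proof.* Add two ancilla qubits and define a unitary $V$ by the following steps.

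1. Apply a Hadamard gate to the first ancilla.
2. If that ancilla is $1$, increment the clock modulo $T+1$ and apply $-\mathrm{SEL}$, with $U_0=\mathbb I$.
3. If the clock reads $t\ge1$, rotate the second ancilla. Its $|0\rangle$ amplitude is to be $q_t/r_t$ when the first ancilla is $0$, and $q_t/r_{t-1}$ when it is $1$. Both numbers are at most one.
4. Apply a Hadamard gate to the first ancilla again.

Let $\Pi=|00\rangle\langle00|\otimes\sum_{t=0}^T|t\rangle\langle t|\otimes\Pi_t$, and let $\Pi'$ be the same sum without $t=0$. Then $\Pi'V\Pi=A/2$.

Put $W=(2\Pi-\mathbb I)(\mathbb I-2V^\dagger\Pi'V)$. Let $x$ be a right singular vector of $A$ with singular value $2\sin\theta$. As in Grover's algorithm, $W$ rotates the span of $x$ and $V^\dagger\Pi'Vx$ by $2\theta$. Hence $\Pi W^jx=\cos(2j\theta)\,x$ for every integer $j$, including when $\theta$ is $0$ or $\pi/2$.

Prepare a counter in uniform superposition over $|j|\le(d-1)/2$ and apply $W^j$. Then test that the counter is still uniform and that the remaining state lies in the range of $\Pi$. The success branch multiplies $x$ by

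$$
\frac1d\sum_{|j|\le(d-1)/2}\cos(2j\theta)=\frac{\sin d\theta}{d\sin\theta}.
$$

This equals one at $\theta=0$ and has modulus at most $\min\{1,1/(d\sin\theta)\}$. ∎

### A.2 Additive execution

Define the backward vectors $u_t=K_{T:t}^\dagger v_T/Z$. They satisfy

$$
u_{t-1}=K_t^\dagger u_t,\qquad u_0=|0^w\rangle,\qquad \|u_T\|^2=1/Z,\qquad c_t=\|u_t\|\sqrt{P_{t-1}}\ge1 .
$$

**Lemma 11 (Weighted execution).** Suppose we know $\hat Z\in[Z/2,2Z]$, positive weights $\omega_1,\dots,\omega_T$, and numbers $W_\pm$ with

$$
\sum_t\omega_tP_{t-1}\le W_+,\qquad \sum_t\|u_t\|^2/\omega_t\le W_- .
$$

Then $\psi_T$ can be prepared with error $\epsilon$ using $O(\sqrt{W_+W_-}\,\epsilon^{-2}\log(1/\epsilon))$ queries.

*Proof.* Put $\gamma=\epsilon/20$. Choose $r_T=\hat Z^{-1/2}$, and $r_{t-1}^2=\gamma^2\omega_t/W_+$ for $2\le t\le T$. Note also that $r_0^2=1\ge\gamma^2\omega_1/W_+$. With $\lambda=\sqrt{Z/\hat Z}$,

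$$
h=e_0+\lambda e_T+h_{\rm int},\qquad\|h_{\rm int}\|\le\gamma .
$$

Let $z_t=u_t/q_t$ for $1\le t\le T$. By Eq. (A1), the sum $\langle z,Ax\rangle$ telescopes to $\langle u_T,x_T\rangle/r_T-\langle u_0,x_0\rangle$. Therefore

$$
A^\dagger z=\lambda^{-1}e_T-e_0 .
$$

Using $q_t^{-2}\le r_{t-1}^{-2}+r_t^{-2}$ and $\|u_t\|\le\|u_{t+1}\|$, we obtain

$$
\|z\|^2\le2\sum_{t=1}^T\frac{\|u_t\|^2}{r_{t-1}^2}+\frac{\hat Z}{Z}
\le\frac{2W_+W_-}{\gamma^2}+2\le\frac{4W_+W_-}{\gamma^2}.
$$

The last step uses $W_+W_-\ge(\sum_tc_t)^2\ge1$, which follows from Cauchy–Schwarz.

The expressions for $h$ and $A^\dagger z$ give $(1+\lambda^2)e_0=h-h_{\rm int}-\lambda^2A^\dagger z$. Apply the filter with the least odd $d\ge4\sqrt{W_+W_-}/\gamma^2$. Then

$$
\left\|Fe_0-\frac{e_0+\lambda e_T}{1+\lambda^2}\right\|\le2\gamma+\frac{2\|z\|}{d}\le3\gamma .
$$

Since $\lambda^2\in[1/2,2]$, the coefficient of $e_T$ is at least $\sqrt2/3$. With probability bounded below by a constant, the filter succeeds and the clock reads $T$. The remaining state is then within trace distance $3\gamma/(\sqrt2/3)<\epsilon/2$ of $\psi_T$. Allowing $O(\log(1/\epsilon))$ attempts makes the probability that all fail at most $\epsilon/2$. ∎

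*Proof of Theorem 2.* Let $\hat P_t$ and $\hat c_t$ be the given estimates, and take $\omega_t=\hat c_t/\hat P_{t-1}$. Since $\|u_t\|^2=c_t^2/P_{t-1}$, Lemma 11 applies with $W_+=2\sum_t\hat c_t$ and $W_-=8\sum_t\hat c_t$. ∎

### A.3 Spectral gap and calibration

*Proof of Theorem 3.* Truncate the path at a time $\tau\le T$. Suppose that $\hat P_0=1$ and $\hat P_t\in[P_t/2,2P_t]$ for $t<\tau$. Take a trial value $G$ with

$$
P_\tau/2\le G\le4P_{\tau-1}. \tag{A2}
$$

Choose $r_t^2=1/(T\hat P_t)$ for $0<t<\tau$, and $r_\tau^2=1/G$. The $P_t$ are nonincreasing, so

$$
q_s^{-2}\le4TP_{s-1},\qquad\sum_{t=1}^\tau r_t^2P_t\le4,\qquad1\le\|h\|^2\le5 .
$$

The map $J$ given by $(Jf)_0=0$ and

$$
(Jf)_t=r_t\sum_{s=1}^tK_{t:s}f_s/q_s
$$

satisfies $AJ=\mathbb I$. Bounding its squared norm by the sum of the squared norms of its blocks gives

$$
\|J\|^2\le4T\sum_{t=1}^\tau r_t^2P_t\Lambda_t\le16TB .
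$$

Every nonzero singular value of $A$ is therefore at least $1/(4\sqrt{TB})$. Take the least odd $d\ge16\sqrt{TB}$. By Lemma 10, $F^j$ is within $2^{-j}$ of the projector onto $h$. Thus

$$
\big\|F^je_0-h/\|h\|^2\big\|\le2^{-j}. \tag{A3}
$$

For part (b), take $G=\hat P_\tau$. The coefficient of $e_\tau$ in $h/\|h\|^2$ is then at least $1/(5\sqrt2)$. Take $j=O(\log(1/\epsilon))$, measure the clock, and allow $O(\log(1/\epsilon))$ attempts.

For part (a), put $\kappa=P_\tau/G\le2$. By Eq. (A3), the probabilities that all $j$ filters succeed and the clock reads $0$ or $\tau$ are, respectively,

$$
\|h\|^{-4}\ge1/25\qquad\text{and}\qquad\kappa\|h\|^{-4},
$$

each up to an error $2^{1-j}$. A constant $j$ and $O(\log(1/\delta'))$ runs therefore estimate $\kappa$ within $1/8$, except with probability $\delta'$.

Process $\tau=1,\dots,T$ in order. Start from $G=2\hat P_{\tau-1}$, which satisfies Eq. (A2) and gives $p_\tau/4\le\kappa\le1$.

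- If the estimate is at least $5/8$, then $\kappa\in[1/2,2]$. Set $\hat P_\tau=G$.
- Otherwise $\kappa<3/4$. Halve $G$, which preserves Eq. (A2), and estimate again.

Since $1/p_\tau\le\Lambda_\tau\le B$, each $\tau$ needs at most $\lceil\log_2(4B)\rceil+1$ trials. Abort if this number is exceeded. Dividing $\delta$ equally among the $O(T\log 2B)$ trials proves part (a). ∎

## Appendix B. Typical Records

### B.1 The supermartingale

*Proof of Theorem 4.* For $t\ge1$, let $\Pi_t$ fix the flag and all unused environment qubits to zero. Given $y_1,\dots,y_s$, let $E_{s,t}$ be the effect on the memory for the outcomes $y_{s+1},\dots,y_t$. Thus $\operatorname{Tr}(E_{s,t}\rho)$ is their probability when the memory is in state $\rho$ after step $s$. For $1\le s<t$,

$$
E_{t,t}=\mathbb I,\qquad\sum_{y_t}E_{s,t}=E_{s,t-1}.
$$

Earlier environment qubits are untouched, so $\|K_{t:s}\|^2=\|E_{s,t}\|\le\operatorname{Tr}E_{s,t}$. Hence $\Lambda_t\le S_t$, where

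$$
S_t=\frac1{P_t}\sum_{s=1}^tP_{s-1}\operatorname{Tr}E_{s,t},\qquad S_0=0 .
$$

This is a version of the Shiryaev–Roberts statistic from change-point detection.

The outcome $y_t$ has conditional probability $P_t/P_{t-1}$. Including outcomes of probability zero can only increase the following sum, so

$$
\mathbb E[S_t\mid y_1,\dots,y_{t-1}]
\le\frac1{P_{t-1}}\sum_{y_t}\sum_{s=1}^tP_{s-1}\operatorname{Tr}E_{s,t}
=S_{t-1}+2^{n+1}.
$$

Thus $S_t+2^{n+1}(T-t)$ is a nonnegative supermartingale that starts at $2^{n+1}T$. By Ville's maximal inequality, it ever exceeds $2^{n+1}T/\zeta$ with probability at most $\zeta$. Theorem 3 with $B=2^{n+1}T/\zeta$ gives the query counts. ∎

*Proof of Corollary 6.* At each step, prepare the random bits in uniform superposition in the environment. Reversibly compute the observation into the flag and the next hidden state into a fresh register. Swap that register with the memory. The first step also generates the initial state.

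The vector $\psi_T$ is then the uniform superposition over all random strings consistent with the observations, together with their hidden paths. Apply Theorem 4 with calibration failure and preparation error both $\epsilon/2$, and measure all qubits. ∎

### B.2 The lower bound

We use Ambainis's adversary theorem [23]. Suppose that a relation pairs inputs having different function values, and that each input has at least $M$ partners. Let $l_{x,i}$ count the partners of $x$ that differ from it at position $i$. If $l_{x,i}l_{x',i}\le l$ whenever partners $x,x'$ differ at $i$, then bounded-error computation needs $\Omega(M/\sqrt l)$ queries.

*Proof of Theorem 5.* Put $k=n-1$ and $r=\lfloor T/(2k)\rfloor$. A member of the family is specified by permutations $\pi_1,\dots,\pi_r$ of $\{0,1\}^k$. The memory holds a $k$-qubit register $x$ and one parity qubit, all initially zero.

Block $j$ consists of $2k$ steps.

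1. Apply Hadamard gates to $x$. In $k$ steps, compute the successive bits of $\pi_j(x)$ into the flag and measure them. Call the result $y^{(j)}$.
2. Add the first bit of $x$ to the parity qubit. In $k$ further steps, apply a Hadamard gate to each qubit of $x$ in turn, swap it with the flag, and measure.

Any remaining steps measure a flag prepared in $|+\rangle$. Every outcome is uniform given the earlier ones, and each block returns $x$ to zero. The final parity qubit holds

$$
\bigoplus_{j=1}^r\big(\pi_j^{-1}(y^{(j)})\big)_1 .
$$

One query to $\mathrm{SEL}$ can be simulated with two queries to the table of permutations.

Suppose an algorithm as in the theorem exists. We use it to compute $f(\pi)=\bigoplus_j(\pi_j^{-1}(0))_1$ on an arbitrary input. Choose uniform permutations $\theta_j$ and uniform strings $a_j$, and set

$$
\pi_j'(x)=\theta_j(\pi_j(x\oplus a_j)),\qquad y^{(j)}=\theta_j(0).
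$$

Choose the other outcomes uniformly. The permutation $\pi_j'$ is independent of $a_j$, and the preimage of $y^{(j)}$ under it is $\pi_j^{-1}(0)\oplus a_j$. The record is therefore uniform and independent of $\pi'$. Run the algorithm on $\pi'$ and this record, and measure the parity qubit. Correcting by the known bits $(a_j)_1$ gives $f(\pi)$ with probability at least $2/3$.

Relate two inputs when one arises from the other by exchanging, in a single $\pi_j$, the value $0$ with the value at a position of opposite first bit. Each input has $M=r2^{k-1}$ partners. At a position where two partners differ, exactly one of them holds $0$. The two counts $l_{x,i}$ are then $2^{k-1}$ and $1$. The adversary theorem gives $\Omega(r2^{k/2})=\Omega(T2^{n/2}/n)$. ∎

## Appendix C. Random Monitored Circuits

### C.1 Second moments

The calculation follows the two-replica method for random tensor networks [24]. We use an inequality that holds at finite dimension.

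Fix a record. Fresh and just-measured qubits are in known basis states. After known bit flips, $\mathcal H_t$ is therefore the space of the $\partial[t]$ edges leaving $[t]$. We can write $K_t=2^{-m_t/2}M_t$, where $M_t$ maps the incoming edges of gate $t$ to its outgoing edges and acts trivially on the others. Since $\mathbb E M_t^\dagger M_t=\mathbb I$,

$$
\mathbb EP_t=\bar P_t:=2^{-m_1-\dots-m_t}.
$$

Let $\mathsf I$ and $\mathsf S$ denote the identity and the swap on two copies. For a Haar unitary $U$ of dimension $Q$,

$$
\mathbb E\,U^{\dagger\otimes2}YU^{\otimes2}
=\frac{\operatorname{Tr}Y-\operatorname{Tr}(\mathsf SY)/Q}{Q^2-1}\,\mathsf I
+\frac{\operatorname{Tr}(\mathsf SY)-\operatorname{Tr}Y/Q}{Q^2-1}\,\mathsf S .
$$

Let $Y$ be the swap on $\alpha$ outgoing edges of gate $t$ and the identity on its other $\alpha'$ outgoing edges. The gate has dimension $Q=2^{\alpha+\alpha'+m_t}$. Including the projector onto the recorded outcome, the formula gives

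$$
\mathbb E\,M_t^{\dagger\otimes2}YM_t^{\otimes2}
=2^{-\alpha}\frac{1-2^{\alpha-\alpha'}/Q}{1-Q^{-2}}\,\mathsf I
+2^{-\alpha'}\frac{1-2^{\alpha'-\alpha}/Q}{1-Q^{-2}}\,\mathsf S \tag{C1}
$$

on the incoming edges. Both fractions lie in $[0,1]$, because $Q^{-1}\le2^{\alpha-\alpha'}\le Q$.

Give each outside end a label $\mathsf I$ or $\mathsf S$, and average the gates in reverse order using Eq. (C1). The result is a sum over labelings of the averaged gates. Each labeling has a nonnegative coefficient at most $2^{-c}$, where $c$ counts the edges out of these gates whose two ends have different labels.

Labeling the outside $\mathsf I$ and averaging all gates gives

$$
\mathbb E(Z/\bar P_T)^2\le\sum_X2^{-\partial X}=1+\xi . \tag{C2}
$$

Next put $M=M_T\cdots M_{t+1}$ and fix $\varphi\in\mathcal H_t$. Then

$$
\|M^\dagger M\varphi\|^2=\operatorname{Tr}\big[M^{\dagger\otimes2}\,\mathsf S\,M^{\otimes2}\,(\varphi\varphi^\dagger\otimes\mathbb I)\big].
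$$

Label the outside $\mathsf S$ and average the gates after $t$. In the trace over the second copy, an edge leaving $[t]$ contributes $2$ if its far end is labeled $\mathsf I$, and $1$ otherwise. Let $X$ consist of $[t]$ and the gates labeled $\mathsf I$. The labeling then contributes at most $2^{\partial[t]-\partial X}\|\varphi\|^2$, so

$$
\mathbb E\|M^\dagger M\varphi\|^2\le\Xi\,\|\varphi\|^2. \tag{C3}
$$

### C.2 The cut bound

*Proof of Theorem 7.* By Eq. (C2) and Chebyshev's inequality, $Z/\bar P_T\in[1/2,3/2]$ except with probability $4\xi$. On that event, $\hat Z=\bar P_T$ is a valid estimate.

We have $K_{T:t}^\dagger v_T=(\bar P_T/\bar P_t)M^\dagger Mv_t$, and $v_t$ is independent of $M$. Equation (C3) gives $\mathbb E\|K_{T:t}^\dagger v_T\|^2\le\Xi\bar P_T^2/\bar P_t$. With $\omega_t=1/\bar P_{t-1}$, it follows that

$$
\mathbb E\sum_t\omega_tP_{t-1}=T,\qquad
\mathbb E\sum_t\frac{\|K_{T:t}^\dagger v_T\|^2}{\omega_t\bar P_T^2}\le T2^m\Xi .
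$$

Apply Markov's inequality to each sum with failure probability $\zeta/2$, and use $Z\ge\bar P_T/2$. Lemma 11 then applies with $W_+=2T/\zeta$ and $W_-=8T2^m\Xi/\zeta$. This proves the claim for a fixed record, and hence for a uniform record independent of the gates.

Relative to that product distribution, the joint distribution of the gates and the Born record has density $Z/\bar P_T$. By Eq. (C2), their total variation distance is at most $\sqrt\xi$. ∎

### C.3 Brickwork circuits

*Proof of Theorem 8.* The argument does not depend on the parity of the first layer, so by reflection we may assume $\Delta=m_{\rm L}-m_{\rm R}>0$. Each gate emits a *left wire* of $k$ edges and a *right wire* of $k+\Delta$ edges. Equation (5) gives

$$
(1+2^{-\Delta})^T\le1+\zeta^2/16 . \tag{C4}
$$

Write $(\ell,i)$ for the gate on sites $(i,i+1)$ in layer $\ell$. Order the gates by increasing $\ell-i$, breaking ties by increasing $i$. The possible predecessors $(\ell-1,i\pm1)$ and $(\ell-2,i)$ all come earlier, so this order is compatible with the circuit.

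For a set $X$, let $C(X)$ be the set of gates whose right wire has exactly one end in $X$. Following right wires from any gate leads to the outside. A gate belongs to $X$ exactly when this path contains an odd number of cut wires. Thus $X\mapsto C(X)$ is injective. Moreover,

$$
\partial X=k\cdot(\text{number of cut wires})+\Delta\,|C(X)| . \tag{C5}
$$

It follows that $\xi\le(1+2^{-\Delta})^T-1\le\zeta^2/16$.

Fix $t$. Let $\nu$ be the number of sites touched by $[t]$, and let $O$ be the set of gates in $[t]$ whose right wire leads directly outside. Exactly $\nu$ wires leave $[t]$, one on each touched site.

A right wire between two gates either joins consecutive gates in our order or runs along site $L$. At most one wire of each kind leaves $[t]$. Hence

$$
\partial[t]\le k\nu+\Delta(|O|+2).
$$

Now let $X\supseteq[t]$. The wires along each touched site form a path from $X$ to the outside, and these paths share no wire. At least $\nu$ wires are therefore cut. Also $C(X)\supseteq O$. By Eq. (C5) and injectivity,

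$$
\sum_{X\supseteq[t]}2^{\partial[t]-\partial X}
\le4^\Delta\sum_{C\supseteq O}2^{-\Delta|C\setminus O|}
\le4^\Delta(1+2^{-\Delta})^T\le2\cdot4^\Delta .
$$

Apply Theorem 7 with $\zeta/2$ in place of $\zeta$. The total failure probability is at most $\zeta/2+4\xi+\sqrt\xi\le\zeta$. Since $(m_{\rm L}+m_{\rm R})/2+\Delta\le3b/2$, part (a) follows.

For part (b), label the outputs of sites $1,\dots,\lfloor L/2\rfloor$ by $\mathsf S$ and the other outputs by $\mathsf I$. Choose $c\in\{\lfloor L/2\rfloor,\lfloor L/2\rfloor+1\}$ with $c\equiv R\pmod 2$. For each integer $1\le j\le L/4-1$, the gates

$$
(R-2j+|i-c|,\ i),\qquad|i-c|\le2j,
$$

form a path from an $\mathsf S$ output to an $\mathsf I$ output. These paths are disjoint, so every labeling cuts at least $L/4-2$ wires.

A labeling is again determined by its cut right wires. Let $\rho$ be the normalized state of the left half. Equations (C1) and (C4) give

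$$
\mathbb E\big[(Z/\bar P_T)^2\operatorname{Tr}\rho^2\big]\le2\cdot2^{-k(L/4-2)} .
$$

Use Markov's inequality at level $\zeta$, the event $Z\ge\bar P_T/2$, and the comparison with Born records from Appendix C.2. Then $\operatorname{Tr}\rho^2\le(8/\zeta)2^{-k(L/4-2)}$, except with probability $\zeta+4\xi+\sqrt\xi\le2\zeta$. ∎

## Appendix D. Stability of QAL Paths

We use the matrix Azuma inequality [25], applied to Hermitian dilations. If $X_j$ are $D\times D$ martingale differences with $\|X_j\|\le b_j$, then

$$
\Pr\Big[\big\|\textstyle\sum_jX_j\big\|\ge u\Big]\le2D\exp\Big(-\dfrac{u^2}{8\sum_jb_j^2}\Big).
$$

The concentration step below is a special case of known results on matrix products [26].

*Proof of Theorem 9.* The first step prepares a maximally entangled state with a reference register, on which the filters act trivially. The hypothesis gives $\eta\le1/2$. Put

$$
N_t=\frac{\mathbb I-\eta H_t}{1-\eta g},\qquad\bar N=\mathbb EN_t,\qquad N_{t:s}=N_t\cdots N_{s+1}.
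$$

Then $0\le\bar N\le\mathbb I$ and $\|N_t-\bar N\|\le2\eta$. For $0\le s<t\le T$,

$$
N_{t:s}-\bar N^{t-s}=\sum_{j=s+1}^t\bar N^{t-j}(N_j-\bar N)N_{j-1:s}.
$$

Multiply the $j$th term by the indicator of $\|N_{j-1:s}\|\le2$. The modified terms are martingale differences of norm at most $4\eta$. By matrix Azuma and a union bound, all modified sums have norm at most $1/32$, except with probability $T^22^{n+1}e^{-2^{-17}/\Gamma}\le\zeta$.

On this event, induction on $t$ shows that every indicator equals one. Consequently

$$
\|N_{t:s}-\bar N^{t-s}\|\le1/32,\qquad\|N_{t:s}\|\le2 .
$$

On the spectral subspace of $\bar H$ for $[g,g+1/\beta]$, we have $\bar N\ge1-2/T$. Also $(1-2/T)^T\ge1/16$. Hence $\|N_{t:0}x\|\ge\|x\|/32$ on this subspace. Since $P_t=(1-\eta g)^{2t}\,2^{-n}\operatorname{Tr}(N_{t:0}^\dagger N_{t:0})$,

$$
2^{-10}a\le\frac{P_t}{(1-\eta g)^{2t}}\le4 . \tag{D1}
$$

This gives $Z\le4e^{-2\beta g}$. It also bounds each term of Eq. (3) by

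$$
\frac{4\cdot4}{2^{-10}a\,(1-\eta g)^2}\le\frac{2^{16}}a .
$$

Thus $\Lambda_t\le2^{16}T/a$, and Theorem 3 gives the query counts.

The loss bound is a standard online-to-batch argument. Put $l_t=\operatorname{Tr}(H_t\rho_{t-1})$, so that $p_t=1-\eta(2-\eta)l_t$. By Eq. (D1),

$$
\eta(2-\eta)\sum_tl_t\le-\ln Z\le\frac{2T\eta g}{1-\eta}+\ln\frac{2^{10}}a .
$$

The differences $\operatorname{Tr}(\bar H\rho_{t-1})-l_t$ are martingale differences bounded by one. Their average is at most $\sqrt{2\ln(1/\zeta)/T}$, except with probability $\zeta$. Finally, $\eta=\Gamma/\beta$ and $T=\beta^2/\Gamma$, so both $\eta$ and this deviation are $O(1/\beta)$. The last inequality in Eq. (6) follows. ∎
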